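\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}_d}
\newcommand{\D}{\mathcal{D}}
\newcommand{\fzero}{\widehat f_{0,n}}
\newcommand{\fone}{\widehat f_{1,n}}
\newcommand{\flc}{f^{\mathrm{LC}}}
\newcommand{\dkl}{D_{\mathrm{KL}}}

\title{\bf Universal inference without brackets: a short consistency proof
for the test of log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Log-concavity is a widely used shape constraint, and universal inference
tests it with finite-sample error control in every dimension. Dunn, Gangrade,
Wasserman and Ramdas proved that this test is consistent. Their argument
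combines the convergence theory of the misspecified log-concave maximum
likelihood estimator (MLE) with a bracketing inequality. We give a
self-contained proof of the same theorem, under the same assumptions, in
about two pages. It never shows that the MLE converges, and it needs no
subsequences, entropy bounds or estimates for isotropic densities. Comparing
the MLE with its own square root bounds its height. Integrating along
coordinate lines then bounds the cost of making its logarithm Lipschitz. The
law of large numbers and Chebyshev's inequality finish the proof.
\end{abstract}

\section{Introduction}

Shape constraints allow a density to be estimated with neither a parametric
model nor a bandwidth. A prominent example is log-concavity, the requirement
that the logarithm of the density be concave. Before imposing this
constraint, one would like to check it against the data, using a test that
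controls false rejections and eventually detects a violation.

The universal likelihood ratio test (LRT) of \citet{wrb} meets the first
requirement at every sample size. Let $\F$ be the class of log-concave
densities on $\R^d$, and let $Y_1,\dots,Y_n$ be independent draws from a
density $f^*$, with $n$ even. To test $H_0:f^*\in\F$ against
$H_1:f^*\notin\F$, split the indices, independently of the data, into halves
$\D_{0,n}$ and $\D_{1,n}$. Compute the log-concave MLE $\fzero$ from
$\D_{0,n}$ and an arbitrary density estimate $\fone$ from $\D_{1,n}$. The
level-$\alpha$ test rejects when
\begin{equation}\label{eq:T}
T_n=\prod_{i\in\D_{0,n}}\frac{\fone(Y_i)}{\fzero(Y_i)}\ \ge\ \frac1\alpha .
\end{equation}

\citet[Theorem~3]{dgwr} establish the second requirement: if $\fone$ is
accurate enough, the power tends to one. Several later papers study related
procedures. \citet{grr} prove consistency of a sequential version.
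\citet[Appendix~E]{chan} analyze a univariate spacings test through
bracketing entropy. \citet{dm} derive the growth rate of an e-process from an
assumed growth rate for the likelihood ratio of the truth to the null MLE.
\citet[Proposition~3.4]{pr} obtain rates for a more powerful variant of the
universal LRT under a compactness condition on the null.

This paper gives a simpler proof of the theorem of \citet{dgwr}. The
difficulty is to show that $\fzero$, which is fitted and evaluated on the
same observations, does not overfit them. We settle this with one
deterministic inequality for the maximized likelihood.

Section~\ref{sec:mle} reviews the existing ways to control the log-concave
MLE and identifies what we borrow. Section~\ref{sec:power} states the theorem
and outlines the argument. Appendix~\ref{app:proof} contains the complete
proof.

\section{Controlling the Log-concave MLE}\label{sec:mle}

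As usual, members of $\F$ are taken to be upper semicontinuous. Passing to
this version of a log-concave density can only raise it, and only on a null
set, so the maximal likelihood is unaffected. The hypotheses $H_0$ and $H_1$
are understood up to null sets. We write $Qu=\int u\,\mathrm{d}Q$.

If a distribution $Q$ has a finite first moment and is not concentrated on a
hyperplane, then $f\mapsto Q\log f$ has a unique maximizer in $\F$
\citep[Theorem~2.2]{dss}. This defines $\fzero$, almost surely once
$n/2\ge d+1$, as well as the log-concave projection $\flc$ of $f^*$. We quote
this fact only because the theorem is phrased in terms of these two
densities. Appendix~\ref{app:discussion} shows that our likelihood bound does
not depend on it.

Earlier work offers three routes to a bound on the denominator of $T_n$.
\citet{dgwr} start from the theorem of \citet[Theorem~4]{cs} that $\fzero$
converges to $\flc$. From its proof they extract an exponential envelope and
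locally uniform convergence. They use these to trap $\fzero$ in a small
bracket, to which they apply the empirical process inequality of
\citet[Theorem~1]{ws}.

\citet[Theorems~2.14 and~2.15]{dss} prove that
$Q\mapsto\sup_{f\in\F}Q\log f$ is continuous in Wasserstein distance.
Consistency follows quickly from this, but the difficulty then lies in the
continuity theorem. Its proof uses volume bounds for level sets, properties
of convex supports, a subsequence theorem for concave functions, Lipschitz
majorants and Skorokhod's representation.

\citet[Lemma~10]{bs} quantify the cost of passing to a Lipschitz majorant,
and their argument is the closest to ours. It requires a lower bound for the
projected density on a ball. They derive that bound from the convex ordering
property of the projection, a reverse moment inequality (their Lemma~7), and
estimates of \citet{lv} for isotropic log-concave densities.

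We take the Lipschitz majorant, and its pairing with Wasserstein distance,
from the last two routes. The simplification is that, after the density is
damped by $e^{-\delta\|x\|}$, an \emph{upper} bound on its height is enough
to control the cost (Lemma~\ref{lem:majorant}). The height bound takes a few
lines (Lemma~\ref{lem:height}). It is an empirical counterpart of the entropy
bound of \citet[Proposition~I.2]{bm}, and its first step, integrating the
definition of log-concavity, appears in the proof of their Theorem~IV.1.
Lemma~\ref{lem:majorant} exploits a link between sup-convolution and total
variation that is familiar in convex geometry \citep[see][]{rotem}. The
factorization of $T_n$ and the Chebyshev bound for its numerator are those of
\citet{dgwr}.

\section{Theoretical Power of the Universal Test}\label{sec:power}

Throughout, $\|x\|=\sum_j|x_j|$, and Lipschitz constants refer to this norm.
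The choice of norm does not affect the assumptions. Let $P^*$ be the law with
density $f^*$, and let $P_n$ be the empirical distribution of the $n/2$
observations indexed by $\D_{0,n}$. For densities $p$ and $q$, write
$\dkl(p\|q)=\int p\log(p/q)$ and
$h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2=1-\int\sqrt{pq}$. We measure the
distance of $f^*$ from the null by
\[
\Delta=\inf_{f\in\F}\dkl(f^*\|f)=\dkl(f^*\|\flc)
\qquad\text{and}\qquad \varepsilon=h(f^*,\flc),
\]
so that $\varepsilon>0$ under $H_1$. We measure the error of the numerator by
\[
K_n=\dkl(f^*\|\fone)\qquad\text{and}\qquad V_n=P^*\log^2(f^*/\fone).
\]

\subsection{Assumptions}

The following are the two assumptions of \citet{dgwr}.

\begin{assumption}[Regularity]\label{as:reg}
Both $\mu:=\int\|x\|f^*(x)\,\mathrm{d}x$ and $P^*\max(\log f^*,0)$ are
finite. The set $\{f^*>0\}$ has an interior point, and no hyperplane has
$P^*$-probability one.
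\end{assumption}

Our argument uses only the two moment conditions.

\begin{assumption}[Estimability]\label{as:est}
For each $\theta>0$,
$\PP(K_n/\varepsilon^2<1/200,\ V_n<\theta n)\to1$ as $n\to\infty$.
\end{assumption}

This allows $\fone$ to be inconsistent. The proof below works with any
constant smaller than $2$ in place of $1/200$; see
Appendix~\ref{app:discussion}.

\subsection{Result and Proof Sketch}

\begin{thm}[{\citealp[Theorem~3]{dgwr}}]\label{thm:main}
Let $d\ge1$ and $\alpha\in(0,1)$. If $f^*\notin\F$ and
Assumptions~\ref{as:reg} and~\ref{as:est} hold, then the statistic
in~\eqref{eq:T} satisfies $\PP(T_n\ge1/\alpha)\to1$ as $n\to\infty$.
\end{thm}

\begin{proof}[Proof sketch]
Let $L_n=P_n\log\fzero$ be the maximal average log-likelihood, and let
$L=P^*\log f^*-\Delta$ be its population counterpart. The main task is to
show that $L_n\le L+o_P(1)$.

The MLE fits at least as well as its normalized square root, which forces
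$\fzero\le4^de^{L_n}$. We damp $\fzero$ by $e^{-\delta\|x\|}$ and raise it to
a function whose logarithm is concave and $\delta^{-d}$-Lipschitz. The result
has mass at most $1+d8^d\delta e^{L_n}$. Empirical means converge uniformly
over functions with a fixed Lipschitz constant, so
\[
L_n\le L+\log(1+d8^d\delta e^{L_n})+\delta\mu+o_P(1).
\]
Solving for $e^{-L_n}$ and letting $\delta$ decrease gives the claim.
Chebyshev's inequality handles the numerator, and we obtain
$(2/n)\log T_n\ge\Delta-K_n-o_P(1)$. Since $\Delta\ge2\varepsilon^2$, the
statistic grows exponentially.
\end{proof}

\section{Conclusion}

We have proved consistency of the universal LRT for log-concavity by bounding
the value of the maximized likelihood, without locating the maximizer. The
bound, inequality~\eqref{eq:key} below, holds for every sample. We have not
optimized it, and \citet{bs} obtain a better dependence on Wasserstein
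distance from their finer analysis. It would be interesting to know whether
an equally short argument can recover their rate.

\begin{thebibliography}{99}

\bibitem[Barber and Samworth(2021)]{bs}
Barber, R.~F. and Samworth, R.~J. (2021), ``Local continuity of log-concave
projection, with applications to estimation under model misspecification,''
\emph{Bernoulli}, 27, 2437--2472. Numbering follows arXiv:2002.06117.

\bibitem[Bobkov and Madiman(2011)]{bm}
Bobkov, S. and Madiman, M. (2011), ``The entropy per coordinate of a random
vector is highly constrained under convexity conditions,'' \emph{IEEE
Transactions on Information Theory}, 57, 4940--4954.

\bibitem[Chan et~al.(2022)]{chan}
Chan, K.~C.~G., Ling, H.~K., Tang, C.-F. and Yam, S.~C.~P. (2022),
``Likelihood-based spacings goodness-of-fit statistics for univariate
shape-constrained densities,'' arXiv:2211.13272.

\bibitem[Cule and Samworth(2010)]{cs}
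Cule, M. and Samworth, R. (2010), ``Theoretical properties of the log-concave
maximum likelihood estimator of a multidimensional density,''
\emph{Electronic Journal of Statistics}, 4, 254--270.

\bibitem[Dixit and Martin(2023)]{dm}
Dixit, V. and Martin, R. (2023), ``Anytime valid and asymptotically optimal
inference driven by predictive recursion,'' arXiv:2309.13441.

\bibitem[Dudley(2002)]{dudley}
Dudley, R.~M. (2002), \emph{Real Analysis and Probability}, Cambridge
University Press.

\bibitem[D\"umbgen et~al.(2011)]{dss}
D\"umbgen, L., Samworth, R. and Schuhmacher, D. (2011), ``Approximation by
log-concave distributions, with applications to regression,'' \emph{The
Annals of Statistics}, 39, 702--730.

\bibitem[Dunn et~al.(2024)]{dgwr}
Dunn, R., Gangrade, A., Wasserman, L. and Ramdas, A. (2024), ``Universal
inference meets random projections: a scalable test for log-concavity,''
\emph{Journal of Computational and Graphical Statistics},
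doi:10.1080/10618600.2024.2347338; arXiv:2111.09254.

\bibitem[Gangrade et~al.(2023)]{grr}
Gangrade, A., Rinaldo, A. and Ramdas, A. (2023), ``A sequential test for
log-concavity,'' arXiv:2301.03542.

\bibitem[Lov\'asz and Vempala(2007)]{lv}
Lov\'asz, L. and Vempala, S. (2007), ``The geometry of logconcave functions
and sampling algorithms,'' \emph{Random Structures \& Algorithms}, 30,
307--358.

\bibitem[Pull and Ramdas(2026)]{pr}
Pull, Y. and Ramdas, A. (2026), ``Gaffke likelihood ratio test and universal
inference,'' arXiv:2612.37368.

\bibitem[Rotem(2022)]{rotem}
Rotem, L. (2022), ``The anisotropic total variation and surface area
measures,'' arXiv:2206.13146.

\bibitem[Wasserman et~al.(2020)]{wrb}
Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020), ``Universal
inference,'' \emph{Proceedings of the National Academy of Sciences}, 117,
16880--16890.

\bibitem[Wong and Shen(1995)]{ws}
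Wong, W.~H. and Shen, X. (1995), ``Probability inequalities for likelihood
ratios and convergence rates of sieve MLEs,'' \emph{The Annals of
Statistics}, 23, 339--362.

\end{thebibliography}

\appendix

\section{Proofs of Theoretical Results}

\subsection{Proof of Consistency}\label{app:proof}

We state three lemmas where they are needed and prove them after the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The density $g(x)=2^{-d}e^{-\|x\|}$ lies in $\F$. On $\{f^*>0\}$ we have
$-\log f^*\le g/f^*-\log g$, and the right side is $P^*$-integrable because
$\mu<\infty$. Together with Assumption~\ref{as:reg}, this makes $\log f^*$
integrable under $P^*$. Hence $0\le\Delta\le\dkl(f^*\|g)<\infty$, and
$L:=P^*\log f^*-\Delta$ is finite. So is $L_n:=P_n\log\fzero\ge P_n\log g$.

If $\psi$ is concave and Lipschitz with $\int e^\psi<\infty$, then
$e^\psi/\int e^\psi$ lies in $\F$, so its divergence from $f^*$ is at least
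$\Delta$. This says that
\begin{equation}\label{eq:pop}
P^*\psi\le L+\log\int e^\psi .
\end{equation}

Now write $T_n=S_n/R_n$, where
\[
S_n=\prod_{i\in\D_{0,n}}\frac{f^*(Y_i)}{\fzero(Y_i)},\qquad
R_n=\prod_{i\in\D_{0,n}}\frac{f^*(Y_i)}{\fone(Y_i)},
\]
and fix $\eta>0$.

\medskip
\noindent\textbf{Lower bound on $S_n$.} We use two deterministic facts and a
classical form of the law of large numbers.

\begin{lem}\label{lem:height}
The MLE satisfies $\fzero\le4^de^{L_n}$ everywhere.
\end{lem}

\begin{lem}\label{lem:majorant}
Let $f\in\F$ satisfy $f\le M$, and let $0<\delta\le1$. There is a concave,
$\delta^{-d}$-Lipschitz function $\psi:\R^d\to\R$ such that
\[
\log f(x)\le\psi(x)+\delta\|x\|\quad\text{for all }x,
\qquad\text{and}\qquad \int e^\psi\le1+d2^dM\delta .
\]
\end{lem}

\begin{lem}\label{lem:lln}
If $\mu<\infty$, then
$W_n:=\sup\{P_nu-P^*u: u\text{ is $1$-Lipschitz}\}\to0$ in probability.
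\end{lem}

Apply Lemma~\ref{lem:majorant} to $f=\fzero$, with $M=4^de^{L_n}$ from
Lemma~\ref{lem:height}. The function $u=\psi+\delta\|\cdot\|$ dominates
$\log\fzero$ and is $2\delta^{-d}$-Lipschitz. By the definition of $W_n$ and
by~\eqref{eq:pop},
\begin{align*}
L_n\le P_nu
&\le P^*\psi+\delta\mu+2\delta^{-d}W_n\\
&\le L+\log(1+d8^d\delta e^{L_n})+\delta\mu+2\delta^{-d}W_n .
\end{align*}
Since $L_n-\log(1+ce^{L_n})=-\log(e^{-L_n}+c)$ for $c\ge0$, this rearranges to
\begin{equation}\label{eq:key}
e^{-L_n}\ \ge\ \exp\bigl(-L-\delta\mu-2\delta^{-d}W_n\bigr)-d8^d\delta .
\end{equation}
Choose $\delta$ so small that $e^{-L-\delta\mu}-d8^d\delta>e^{-L-\eta/2}$.
Lemma~\ref{lem:lln} then gives $\PP(L_n\le L+\eta/2)\to1$. Moreover,
$(2/n)\log S_n=P_n\log f^*-L_n$, and $P_n\log f^*\to L+\Delta$ in probability
by the law of large numbers. Therefore
\begin{equation}\label{eq:S}
\PP\bigl((2/n)\log S_n\ge\Delta-\eta\bigr)\to1 .
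\end{equation}

\medskip
\noindent\textbf{Upper bound on $R_n$.} Condition on $\fone$, which is
independent of the observations in $\D_{0,n}$. When $V_n<\infty$, the
quantity $(2/n)\log R_n$ is an average of $n/2$ independent terms with mean
$K_n$ and variance at most $V_n$. For every $\theta>0$, Chebyshev's
inequality gives
\[
\PP\bigl(V_n<\theta n,\ |(2/n)\log R_n-K_n|>\eta\bigr)\le2\theta/\eta^2 .
\]
By Assumption~\ref{as:est}, $\PP(V_n<\theta n)\to1$. As $\theta$ is arbitrary,
\begin{equation}\label{eq:R}
\PP\bigl(|(2/n)\log R_n-K_n|\le\eta\bigr)\to1 .
\end{equation}

\medskip
\noindent\textbf{Combining the bounds.} Integrating
$-\log t\ge2(1-\sqrt t)$ at $t=\flc/f^*$ against $P^*$ shows that
$\Delta\ge2\varepsilon^2$. Take $\eta=\varepsilon^2/4$. By \eqref{eq:S},
\eqref{eq:R} and Assumption~\ref{as:est}, with probability tending to one,
\[
\frac2n\log T_n\ \ge\ \Delta-K_n-2\eta
\ \ge\ 2\varepsilon^2-\frac{\varepsilon^2}{200}-\frac{\varepsilon^2}{2}
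\ \ge\ \varepsilon^2 .
\]
On this event $T_n\ge e^{n\varepsilon^2/2}$, which exceeds $1/\alpha$ for all
large $n$.
\end{proof}

\paragraph{The likelihood of the MLE bounds its height.}
A density that is too tall can be improved by taking its square root.

\begin{proof}[Proof of Lemma~\ref{lem:height}]
Write $f=\fzero$ and $Z=\int\sqrt f>0$, and take any $a$ with $f(a)>0$.
Integrating $\sqrt{f(a)f(x)}\le f((a+x)/2)$ over $x$ gives
$\sqrt{f(a)}\,Z\le2^d$. In particular $Z<\infty$, so $\sqrt f/Z\in\F$. This
density has average log-likelihood $L_n/2-\log Z$, which cannot exceed $L_n$.
Thus $Z^{-2}\le e^{L_n}$, and $f(a)\le4^dZ^{-2}\le4^de^{L_n}$.
\end{proof}

\paragraph{A Lipschitz majorant adds little mass.}
Mass is added only where the majorant is steep, and a bounded unimodal
function has limited room to rise and fall.

\begin{proof}[Proof of Lemma~\ref{lem:majorant}]
Put $\lambda=\delta^{-d}\ge\delta$ and
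\[
\psi(x)=\max_{y\in\R^d}\bigl\{\log f(y)-\delta\|y\|-\lambda\|x-y\|\bigr\}.
\]
As a function of $y$, the expression in braces is upper semicontinuous, is
finite somewhere, and tends to $-\infty$ as $\|y\|\to\infty$. So the maximum
is finite and attained. The expression is jointly concave in $(x,y)$ and,
where finite, $\lambda$-Lipschitz in $x$. Hence $\psi$ is concave and
$\lambda$-Lipschitz. The choice $y=x$ and the triangle inequality give,
respectively, the two bounds
\begin{equation}\label{eq:sandwich}
\log f(x)-\delta\|x\|\ \le\ \psi(x)\ \le\ \log M-\delta\|x\| .
\end{equation}

It remains to bound $\int e^\psi$. Let $x$ be a point at which all partial
derivatives of $\psi$ exist, as almost every point is, and let $y$ attain the
maximum there. If $y=x$, then $e^{\psi(x)}\le f(x)$. Otherwise $y_j\ne x_j$
for some $j$. Keeping this $y$, we see that moving $x_j$ a distance
$t\le|x_j-y_j|$ toward $y_j$ raises $\psi$ by at least $\lambda t$, so
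$|\partial_j\psi(x)|\ge\lambda$. In either case,
\begin{equation}\label{eq:steep}
e^{\psi(x)}\le f(x)+\frac1\lambda\sum_{j=1}^d
\bigl|\partial_je^{\psi(x)}\bigr| .
\end{equation}
Along any line parallel to the $j$th axis, $e^\psi$ is first nondecreasing
and then nonincreasing. Its total variation on the line is therefore at most
twice its supremum there, and~\eqref{eq:sandwich} gives
\[
\int_\R\bigl|\partial_je^{\psi(x)}\bigr|\,\mathrm{d}x_j
\le2M\prod_{k\ne j}e^{-\delta|x_k|}.
\]
The right side integrates to $2M(2/\delta)^{d-1}$ over the other coordinates.
Integrating~\eqref{eq:steep} thus yields
$\int e^\psi\le1+\delta^d\cdot d\cdot2M(2/\delta)^{d-1}=1+d2^dM\delta$.
\end{proof}

\paragraph{Empirical means of Lipschitz functions converge uniformly.}
This is the well-known convergence of empirical distributions in Wasserstein
distance; see \citet[Chapter~11]{dudley} for background. We include the
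standard rounding argument.

\begin{proof}[Proof of Lemma~\ref{lem:lln}]
Let $\gamma>0$. Since $\mu<\infty$, there is a measurable map $q$ from $\R^d$
to a finite set $A\subset\R^d$ such that $r(x)=\|x-q(x)\|$ satisfies
$P^*r\le\gamma$. In the definition of $W_n$ we may assume $u(0)=0$. Then
$|u-u\circ q|\le r$ and $|u(z)|\le\|z\|$, so
\[
0\le W_n\le P_nr+P^*r+\sum_{z\in A}\|z\|\,\bigl|P_n(q=z)-P^*(q=z)\bigr| .
\]
By the law of large numbers, the right side converges in probability to
$2P^*r\le2\gamma$. As $\gamma$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Further Discussion}\label{app:discussion}

The proof of Theorem~\ref{thm:main} is complete. We add two comments on what
it uses and what it yields.

\medskip
\noindent\textbf{On the existence of maximizers.}
Inequality~\eqref{eq:pop} uses only the definition of $\Delta$ as an infimum.
Likewise, \eqref{eq:key} holds for $L_n:=\sup_{f\in\F}P_n\log f$ without
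knowing that this supremum is finite or attained. To see this, take $f\in\F$
with $\ell(f):=P_n\log f>-\infty$, and set $\rho(f)=e^{-\ell(f)}\sup f$. The
computation in Lemma~\ref{lem:height} shows that $\rho(f)<\infty$, and that
replacing $f$ by $\sqrt f/\int\sqrt f$ increases $\ell$ whenever
$\rho(f)>4^d$. This replacement turns $\rho$ into $\sqrt\rho$. After finitely
many steps we therefore reach $\tilde f\in\F$ with $\ell(\tilde f)\ge\ell(f)$
and $\tilde f\le4^de^{\ell(\tilde f)}$. Applied to $\tilde f$, the derivation
of~\eqref{eq:key} bounds $e^{-\ell(\tilde f)}$, and hence $e^{-\ell(f)}$,
from below by the right side of~\eqref{eq:key}. Now take the infimum over $f$.

\medskip
\noindent\textbf{On the constant in Assumption~\ref{as:est}.}
Statements \eqref{eq:S} and \eqref{eq:R} require only
Assumption~\ref{as:reg} and $V_n/n\to0$ in probability. In the other
direction, the definition of the MLE gives
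$(2/n)\log S_n\le P_n\log(f^*/\flc)$, which tends to $\Delta$ in probability.
Under these conditions, therefore,
\[
\frac2n\log T_n=\Delta-K_n+o_P(1).
\]
This expansion can also be deduced from \citet[Theorem~2.15]{dss}. It shows
that the power tends to one if $\PP(K_n\le\Delta-\eta)\to1$ for some
$\eta>0$, and to zero if $\PP(K_n\ge\Delta+\eta)\to1$ for some $\eta>0$.
Since $\Delta\ge2\varepsilon^2$, any constant smaller than $2$ may replace
$1/200$.

\end{document}
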